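# On which graphs does group graphical lasso need a between-group irrepresentability condition?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that several Gaussian graphical models share a graph, and that each is irrepresentable on its own. We determine the graphs on which this guarantees that group graphical lasso recovers the models jointly. For standardized data, they are exactly the graphs whose components are trees or complete graphs. The answer is the same for every positive weight on the group penalty, and on every other graph two populations suffice for failure. On forests we prove a finite-sample result for all symmetric norm penalties, with no condition on the number of populations, the degrees or the eigenvalues. If the populations may have different graphs, the guarantee holds exactly when their union is a forest. Without standardization, it holds exactly for disjoint unions of complete graphs.

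## 1 Introduction

The graph of a Gaussian vector joins two coordinates when the corresponding entry of its precision matrix is nonzero. The graphical lasso estimates this graph by adding an $\ell_1$ penalty to the negative log-likelihood (Yuan and Lin, 2007). Shrinking the true edges also changes the fitted covariances of non-adjacent variables, and a large change creates a false edge. Irrepresentability conditions rule this out (Meinshausen, 2008; Ravikumar et al., 2011).

For $K$ related populations, Danaher et al. (2014) proposed group graphical lasso, which also penalizes the Euclidean norm of each edge across populations. Honorio et al. (2012) studied support recovery for mixed-norm penalties of this kind. Bhowal et al. (2025) base their selection and debiasing theory on two assumptions: irrepresentability within each population, and a *between-group irrepresentability condition*. Joint conditions also appear in regression. The ordinary condition suffices when all tasks have the same design (Obozinski et al., 2011). For different designs, Wang et al. (2013) take an entrywise maximum over the tasks before forming the irrepresentability norm. Bach (2008) gives necessary and sufficient conditions, up to a boundary case, for the group lasso at a given parameter.

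These conditions involve the unknown parameters of all populations at once. We ask when the graph alone makes such a condition unnecessary. The question does not appear to have been studied, and it has a complete answer.

| Setting | Separate irrepresentability guarantees joint recovery if and only if |
|---|---|
| Common graph, standardized data (Theorem 3.1) | every component is a tree or a complete graph |
| Different graphs, standardized data (Theorem 4.1) | the union of the graphs is a forest |
| Common graph, unstandardized data (Theorem 4.2) | every component is a complete graph |

The case of trees does not follow from the triangle inequality. If two adjacent edges have correlations $a_k,b_k$ in population $k$, separate recovery asks for $\max_k(|a_k|+|b_k|)<1$. The triangle inequality gives joint recovery only when $\max_k|a_k|+\max_k|b_k|<1$. We close this gap by using the fact that a symmetric penalty shrinks an edge most in the populations where that edge is strongest.

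We use the primal-dual witness method (Wainwright, 2009; Ravikumar et al., 2011). Our witness extends to several populations the closed-form graphical lasso solution that Fattahi and Sojoudi (2019) obtained for acyclic thresholded graphs. The new ingredients are an ordering inequality (Lemma 2.3), its use along paths, and the counterexamples that complete the classification.

Section 2 treats forests in finite samples, and Section 3 proves the classification. Section 4 drops the common graph and the standardization in turn. Section 5 works out three examples.

### 1.1 Notations

For matrices $B^1,\dots,B^K$ and a pair $e=(i,j)$, write $B_e=B_{ij}=(B^1_{ij},\dots,B^K_{ij})\in\mathbb R^K$. Products, absolute values, positive parts, scalar functions and inequalities act on vectors coordinatewise. The off-diagonal part of a matrix $B$ is $B^-$. Put $g(a)=a/(1-a^2)$.

For a graph $G$, let $\bar S=\bar S(G)$ be the set of ordered pairs of equal or adjacent vertices. The other pairs are *non-edges*. A matrix is *supported on* $G$ if it vanishes at all non-edges. A *diamond* is the complete graph on four vertices with one edge removed. A *paw* is a triangle with one pendant edge.

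### 1.2 Model setup

We observe independent samples of size $n$ from $N(0,\Sigma^k)$ in $\mathbb R^p$, for $k=1,\dots,K$. The precision matrix $\Omega^k=(\Sigma^k)^{-1}$ has graph $G_k$. Except in Theorem 4.2, $\hat\Sigma^k$ is the sample second-moment matrix rescaled to have unit diagonal, and we may therefore take $\Sigma^k$ to have unit diagonal.

**Definition 1.2.1.** A norm $\phi$ on $\mathbb R^K$ is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

The dual norm $\phi^*$ is then symmetric as well, and $|x|\le|y|$ implies $\phi^*(x)\le\phi^*(y)$. We study the solution $\hat\Omega$ of

$$
\min_{\Omega^1,\dots,\Omega^K\succ0}\ \sum_{k=1}^K\left\{\operatorname{trace}(\hat\Sigma^k\Omega^k)-\log\det\Omega^k\right\}+\sum_{i\ne j}\phi(\Omega_{ij}).\tag{1}
$$

The objective is strictly convex. For small $c>0$ it dominates the unpenalized objective with the positive definite inputs $\hat\Sigma^k-c(\hat\Sigma^k)^-$. Hence there is a unique minimizer. It is characterized by the KKT conditions

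$$
(\hat\Omega^k)^{-1}=\hat\Sigma^k+\hat Z^k,\qquad \hat Z_{ii}=0,\qquad \hat Z_{ij}\in\partial\phi(\hat\Omega_{ij})\quad(i\ne j).\tag{2}
$$

Group graphical lasso uses $\phi_{\lambda,\rho}(x)=\lambda\|x\|_1+\rho\|x\|_2$, for which

$$
\phi_{\lambda,\rho}^*(z)\le1\iff\|(|z|-\lambda)_+\|_2\le\rho.\tag{3}
$$

**Definition 1.2.2.** Fix $p$, $K$ and the populations. The norm $\phi$ *recovers* them if, whenever $t_n\to0$ and $\sqrt n\,t_n\to\infty$, the solution with penalty $t_n\phi$ satisfies
$$\mathbb P(\operatorname{sign}\hat\Omega^k=\operatorname{sign}\Omega^k\text{ for all }k)\to1.$$

For $\Gamma=\Sigma\otimes\Sigma$, define the row vector $A_e(\Sigma,G)=\Gamma_{e\bar S}\Gamma_{\bar S\bar S}^{-1}$. Equivalently,

$$
M_e=A_e(\Sigma,G)M_{\bar S}\quad\text{whenever }M=\Sigma D\Sigma\text{ with }D\text{ supported on }G.\tag{4}
$$

Write $A^k_e=A_e(\Sigma^k,G_k)$. This row acts on a matrix through its entries in $\bar S(G_k)$.

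**Assumption 1** (Irrepresentability). $\|A_e^k\|_1<1$ for every $k$ and every non-edge $e$ of $G_k$.

**Assumption 2** (Signed irrepresentability). $|A_e^k\operatorname{sign}((\Omega^k)^-)|<1$ for every $k$ and every non-edge $e$ of $G_k$.

Both assumptions concern one population at a time. The first is that of Ravikumar et al. (2011), and it implies the second. Apart from the case of equality, the second is the exact condition for the ordinary graphical lasso to recover each population.

We need two elementary facts. First, suppose that $\Sigma^{-1}$ is supported on $G$ and that the vertex $l$ separates $i$ from $j$. For small $t$, the matrix $V=(\Sigma^{-1}-tD)^{-1}$ satisfies $V_{ij}=V_{il}V_{lj}/V_{ll}$. Differentiating at $t=0$ shows that, in (4),

$$
M_{ij}=bM_{il}+aM_{lj}-abM_{ll},\qquad a=\Sigma_{il}/\Sigma_{ll},\quad b=\Sigma_{lj}/\Sigma_{ll}.\tag{5}
$$

Second, any numbers $r_e\in(-1,1)$ on the edges of a forest are the edge entries of a unique correlation matrix whose inverse is supported on that forest (Lauritzen, 1996). Its $(i,j)$ entry is the product of the $r_e$ along the path from $i$ to $j$, or zero if there is no path. Its inverse has entry $-g(r_e)$ at the edge $e$. When the forest is a path, we call this model a *chain*.

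## 2 Edge recovery on forests

Let $F$ be a forest containing every $G_k$. For $\alpha\in[0,1]$, consider the condition

$$
|\Sigma^k_e|+|\Sigma^k_f|\le1-\alpha\quad\text{for all }k\text{ and all distinct edges }e,f\text{ of }F\text{ with a common vertex}.\tag{6}
$$

Assumption 2 implies (6) for some $\alpha>0$. Indeed, if both edges belong to $G_k$, then by (5) the left side is one of the quantities in Assumption 2. Otherwise one of its two terms is zero.

**Theorem 2.1.** *Assume (6). Let $\phi$ be a symmetric norm such that*
$$\max_{i\ne j}\phi^*(\hat\Sigma_{ij}-\Sigma_{ij})\le\alpha/16.$$
*Then the following hold.*

1. *$\hat\Omega_e=0$ at every non-edge $e$ of $F$.*
2. *At every edge $e$ of $F$, $\hat\Omega_e$ is the value obtained by solving (1) for the two endpoints of $e$ alone. It is nonzero if and only if $\phi^*(\hat\Sigma_e)>1$.*
3. *If $\phi=\phi_{\lambda,\rho}$ and $\hat\Omega_e\neq0$, then $\hat\Omega^k_e\ne0$ if and only if $|\hat\Sigma^k_e|>\lambda$.*

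*Proof.* Say that a vector $x$ *follows* a vector $a$ if $a_k>a_l$ implies $x_k\ge x_l$. We begin with the two-variable problem.

**Lemma 2.2.** *Let $p=2$ and $v=\hat\Sigma_{12}$. Let $\hat a\in(-1,1)^K$ collect the off-diagonal entries of the matrices $(\hat\Omega^k)^{-1}$, and put $x=|v-\hat a|$. Then*

- *$\phi^*(x)\le1$ and $|v|=|\hat a|+x$, and each $\hat a_k$ is zero or has the sign of $v_k$;*
- *$x$ follows $|\hat a|+ux$ for every $u\in[0,1]$;*
- *$\hat a=0$ if and only if $\phi^*(v)\le1$.*

*Proof.* By (2), $z=v-\hat a$ belongs to $\partial\phi(g(\hat a))$. Thus $z$ maximizes $\langle\,\cdot\,,g(\hat a)\rangle$ over the dual unit ball. This ball is invariant under sign changes, so $z_k\hat a_k\ge0$, which gives the first assertion.

The ball is also invariant under permutations, and $g$ is odd and strictly increasing. Hence $x_k<x_l$ forces $|\hat a_k|\le|\hat a_l|$, which gives the second assertion. The third follows from (2) and uniqueness. ∎

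**Lemma 2.3** (Ordering inequality). *Let $a,b,x,y\in[0,\infty)^K$ and $s\ge0$. If $x$ follows $a$ and $y$ follows $b$, then there is a scalar $\tau\in[0,s]$ such that*
$$bx+ay\le\tau x+(s-\tau)y+(a+b-s)_+(x+y).$$
*In particular, if also $x,y\le1$ and $\phi^*(x),\phi^*(y)\le1$, then*
$$\phi^*(bx+ay)\le s+2\phi^*\big((a+b-s)_+\big).\tag{7}$$

*Proof.* For $0<t<s$, define
$$U_t=\{k:a_k>t,\ b_k<s-t\},\qquad L_t=\{k:a_k<t,\ b_k>s-t\},$$
and put $w_t=x\mathbf 1_{L_t}+y\mathbf 1_{U_t}$.

We claim that $w_t\le y$ or $w_t\le x$. If the first inequality fails, then $x_l>y_l$ for some $l\in L_t$. Every $k\in U_t$ has $a_k>a_l$ and $b_k<b_l$, so
$$y_k\le y_l<x_l\le x_k.$$
Hence $w_t\le x$, as claimed.

Let $\tau$ be the measure of the set of $t$ for which $w_t\le x$. Integrating over $t$ gives
$$b'x+a'y\le\tau x+(s-\tau)y,\qquad a'=\min\{a,(s-b)_+\},\quad b'=\min\{b,(s-a)_+\}.$$
Both $a-a'$ and $b-b'$ are at most $(a+b-s)_+$, and the lemma follows. ∎

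We now construct the witness. Solve the two-variable problem on each edge $e$ of $F$, obtaining $\hat a_e$. Let $V^k$ be the correlation matrix on $F$ with edge correlations $\hat a_e^k$. The matrices $(V^k)^{-1}$ satisfy (2) on the diagonal and on the edges. They therefore solve (1) once we prove

$$\phi^*(\hat\Sigma_{ij}-V_{ij})\le1\quad\text{at every non-edge }(i,j).\tag{8}$$

Put $s=1-\alpha$ and $\varepsilon=\alpha/16$. If $i$ and $j$ lie in different components, the left side of (8) is at most $\varepsilon$.

Otherwise, number the edges of the path from $i$ to $j$ as $1,\dots,h$, where $h\ge2$. Let $r_t,v_t,\hat a_t\in\mathbb R^K$ be the true, sample and fitted correlations on edge $t$. Put $x_t=|v_t-\hat a_t|$ and $d_t=|v_t-r_t|$. Then $x_t\le1$, $\phi^*(x_t)\le1$ and $\phi^*(d_t)\le\varepsilon$. Since $\Sigma_{ij}=\prod_tr_t$, it suffices to show that

$$\phi^*\Big(\prod_tr_t-\prod_t\hat a_t\Big)\le s+15\varepsilon.\tag{9}$$

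*Paths with two or three edges.* We have $|\prod r_t-\prod v_t|\le\sum d_t$, whose dual norm is at most $3\varepsilon$. Put $a_t=a_t(u)=|\hat a_t|+ux_t$, so that $a_t\le|v_t|\le1$. By Lemma 2.2, $x_t$ follows $a_t$, and

$$\Big|\prod_tv_t-\prod_t\hat a_t\Big|=\int_0^1\sum_tx_t\prod_{t'\ne t}a_{t'}\,du.\tag{10}$$

By (6), $q_t=(a_t+a_{t+1}-s)_+$ is at most $d_t+d_{t+1}$, so $\phi^*(q_t)\le2\varepsilon$. For $h=2$, inequality (7) bounds the dual norm of the integrand by $s+4\varepsilon$. This proves (9).

For $h=3$, put $c=(s-a_2)_+$ and $B=s^2-c^2$. Then
$$a_1\le c+q_1,\qquad a_3\le c+q_2,\qquad 2a_2c\le B.$$
Using also $2a_1a_3\le a_1^2+a_3^2$, we see that the integrand in (10) is at most
$$\tfrac12(Bx_1+a_1^2x_2)+\tfrac12(Bx_3+a_3^2x_2)+q_1+q_2.$$
Here $x_1$ follows $a_1^2$ and $x_3$ follows $a_3^2$. Moreover $x_2$ follows $B$, because $B$ is a nondecreasing function of $a_2$. Finally,
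$$(a_1^2+B-s^2)_+=(a_1^2-c^2)_+\le2q_1,$$
and likewise for $a_3$ and $q_2$. Applying (7) with $s^2$ in place of $s$, each bracket has dual norm at most $s^2+8\varepsilon$. The integrand thus has dual norm at most $s+12\varepsilon$, and (9) follows.

*Paths with at least four edges.* By (6), $|r_tr_{t+1}|\le s^2/4\le s/4$. Let $\tilde a_t$ be the coordinatewise projection of $\hat a_t$ onto $[-|r_t|,|r_t|]$. Then $|\hat a_t-\tilde a_t|\le d_t$ and $|r_t-\tilde a_t|\le x_t+d_t$. Telescoping the products gives
$$\Big|\prod_t\hat a_t-\prod_t\tilde a_t\Big|\le\sum_t4^{-\lfloor(h-t)/2\rfloor}d_t,\qquad 
\Big|\prod_tr_t-\prod_t\tilde a_t\Big|\le s\sum_t4^{-m_t}(x_t+d_t),$$
where $m_t=\lfloor(t-1)/2\rfloor+\lfloor(h-t)/2\rfloor\ge1$.

The sum $\sum_t4^{-m_t}$ equals $1$ for $h=4$ and $11/16$ for $h=5$. For $h\ge6$ it is at most $h2^{3-h}<1$. Hence the left side of (9) is at most $\frac83\varepsilon+s(1+\varepsilon)$.

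This proves (8), and with it parts 1 and 2. For part 3, suppose that $\hat a\ne0$ in Lemma 2.2. Then
$$v_k-\hat a_k=\lambda\sigma_k+\rho\,g(\hat a_k)/\|g(\hat a)\|_2,$$
where $\sigma_k$ is a subgradient of the absolute value at $\hat a_k$. So $|v_k|\le\lambda$ when $\hat a_k=0$, and $|v_k|>\lambda$ otherwise. ∎

**Remark 1.** Theorem 2.1 uses no linearization and does not require a small penalty. With $\hat\Sigma^k=\Sigma^k$ and $\alpha=0$, it shows that the entire population regularization path stays inside $F$.

**Theorem 2.4.** *Suppose that $F=\bigcup_kG_k$ is a forest and that (6) holds with $\alpha>0$. For $\gamma>2$, put*
$$\delta=8\sqrt{\frac{2K+\gamma\log p}{n}},\qquad \theta=\min_{e\in F}\frac{\|\Sigma_e\|_2}{\sqrt K}.$$
*Take $\rho=16\delta/\alpha$ and $0\le\lambda\le\rho/\sqrt K$. With probability at least $1-p^{2-\gamma}$, group graphical lasso selects no edge outside $F$. On the same event, the union of the estimated graphs equals $F$ provided that*
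$$n\ge\frac{384^2}{\alpha^2\theta^2}\Big(2+\frac{\gamma\log p}{K}\Big).\tag{11}$$

*Proof.* A centered product of two standard normal variables with correlation $r$ has the law of
$$\tfrac{1+r}2(\xi_1^2-1)-\tfrac{1-r}2(\xi_2^2-1),$$
with $\xi_1,\xi_2$ independent standard normal. Its log moment generating function is at most $2u^2$ for $|u|\le1/4$. So, for $y\le1$, a sample second moment has error above $y$ with probability at most $2e^{-ny^2/8}$.

If the three second moments of a pair have errors at most $y$, then the error $W$ of its sample correlation satisfies $|W|\le2y$. Since $|W|\le2$ always, we get $\mathbb P(|W|>x)\le6e^{-nx^2/32}$ for all $x>0$. Consequently $\mathbb Ee^{nW^2/64}\le7<e^2$.

Independence across populations, Markov's inequality and a union bound now give
$$\max_{i\ne j}\|\hat\Sigma_{ij}-\Sigma_{ij}\|_2\le\delta$$
with probability at least $1-p^{2-\gamma}$. As $\phi^*_{\lambda,\rho}\le\|\cdot\|_2/\rho$, Theorem 2.1 applies. Under (11), every edge has $\|\Sigma_e\|_2\ge3\rho$, so
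$$\|(|\hat\Sigma_e|-\lambda)_+\|_2\ge3\rho-\delta-\lambda\sqrt K>\rho.$$
The edge is therefore selected. ∎

**Remark 2.** The sample size in Bhowal et al. (2025) is at least of order $d^2\log p$ per population, where $d$ is the maximum degree. The sufficient sample size of Honorio et al. (2012) scales as $\log K+\log p$. Bound (11) is free of $d$ and decreases with $K$.

For fixed $\alpha$, $\theta\le1/2$ and $K\le\log p$, its order is optimal over all estimators. To see this, take the $\binom p2$ models with a single edge of correlation $\theta$ in every population. Each has Kullback–Leibler divergence at most $nK\theta^2$ from the empty model. Fano's inequality then requires $n\gtrsim\log p/(K\theta^2)$.

## 3 Graphs that need no between-group condition

**Theorem 3.1.** *Fix $\lambda\ge0$, $\rho>0$ and a graph $G$. Consider families of populations that all have graph $G$. The following are equivalent.*

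1. *Every component of $G$ is a tree or a complete graph.*
2. *For every $K$, every symmetric norm recovers every family satisfying Assumption 2.*
3. *For $K=2$, the norm $\phi_{\lambda,\rho}$ recovers every family satisfying Assumption 2.*
4. *For every $K$ and all $\lambda',\rho'>0$, the norm $\phi_{\lambda',\rho'}$ recovers every family satisfying Assumption 1.*

*When statement 1 fails, there are counterexamples to statements 3 and 4 in which a false edge is selected with probability tending to one.*

*Proof.* Assume statement 1. By (2), $(\hat\Omega^k)^{-1}=\Sigma^k+O_P(t_n)$, so every true edge has the correct sign with probability tending to one.

Sample correlations between different components are $o_P(t_n)$. Hence, with probability tending to one, the direct sum of the solutions for the separate components satisfies (2). A complete component has no non-edges, and Theorem 2.1 applies to each tree component with the norm $t_n\phi$. This proves statement 2, which implies statements 3 and 4.

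For the converse we need two lemmas. The first is the usual first-order necessary condition, as in Bach (2008) and Meinshausen (2008). It allows the graphs $G_k$ to differ.

**Lemma 3.2.** *Suppose that $\hat\Sigma^k=\Sigma^k+O_P(n^{-1/2})$. Put $Z^k_{ii}=0$ and*
$$Z_f^k=\lambda\operatorname{sign}(\Omega_f^k)+\rho\,\frac{\Omega_f^k}{\|\Omega_f\|_2}\quad(f\in G_k),\qquad E_e^k=A_e^kZ^k.\tag{12}$$
*Suppose that $E_e\notin\partial\phi_{\lambda,\rho}(\Omega_e)$ for some off-diagonal pair $e$. Then, for every sequence $t_n$ in Definition 1.2.2, the probability that each $\hat\Omega^k$ is supported on $G_k$ tends to zero.*

*Proof.* Write (2) as $(\hat\Omega^k)^{-1}=\hat\Sigma^k+t_n\tilde Z^k$, with $\tilde Z_e\in\partial\phi_{\lambda,\rho}(\hat\Omega_e)$. The subgradients are bounded. Therefore $\hat\Omega^k-\Omega^k=O_P(t_n)$ and
$$\tilde Z^k=-t_n^{-1}\Sigma^k(\hat\Omega^k-\Omega^k)\Sigma^k+o_P(1).$$
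On $\bar S(G_k)$, consistency gives $\tilde Z^k\to Z^k$ in probability. On the event in question, (4) then gives $\tilde Z_e=E_e+o_P(1)$. The graph of $\partial\phi_{\lambda,\rho}$ is closed and excludes $(\Omega_e,E_e)$, so this event has vanishing probability. ∎

By (3), it now suffices to construct populations with a non-edge $(i,j)$ at which

$$\|(|E_{ij}|-\lambda)_+\|_2>\rho.\tag{13}$$

**Lemma 3.3.** *Let $H$ be an induced subgraph of $G$, and let $\Sigma=\Sigma_H\oplus I$.*

*(a) If both endpoints of $e$ lie in $H$, then $A_e(\Sigma,G)$ is $A_e(\Sigma_H,H)$ extended by zeros.*

*(b) If $\Sigma_H^{-1}$ is strictly diagonally dominant, then $\|A_e(\Sigma,G)\|_1<1$ at every other non-edge. This applies whenever $\Sigma_H$ is a chain.*

*Proof.* The matrix $\Sigma\otimes\Sigma$ is block diagonal. Its blocks are indexed by $H\times H$, by $H\times\{v\}$ and $\{v\}\times H$ for $v\notin H$, and by single pairs outside $H$. This proves (a), and shows that the row vanishes at non-edges with both endpoints outside $H$.

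At a non-edge $(u,v)$ with $u\in H$ and $v\notin H$, the nonzero part of the row is $\Sigma_{uN}\Sigma_{NN}^{-1}$, where $N$ is the set of neighbors of $v$ in $H$. These are the coefficients in the regression of variable $u$ on $N$. The precision matrix of the variables $N\cup\{u\}$ is a Schur complement of $\Sigma_H^{-1}$. Schur complements preserve strict diagonal dominance (Carlson and Markham, 1979), so the coefficients have $\ell_1$ norm below one.

In a chain, regressing a variable on its neighbors, with correlations $a$ and $b$, gives coefficients of $\ell_1$ norm $(|a|+|b|)/(1+|ab|)<1$. At an endpoint, take $b=0$. This is strict diagonal dominance. ∎

Each population below is specified on an induced subgraph and extended by independent standard normal variables. Some edges of $G$ then have weight zero. To give every population the graph $G$, subtract a small $\epsilon>0$ from each edge entry of each $\Omega^k$, and rescale to unit variances.

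As $\epsilon\to0$, all rows $A_e(\cdot,G)$ converge. The vectors $Z_f$ stay bounded, and they converge at every edge used by at least one population. In our examples, the limiting rows at $(i,j)$ involve no other edges. We may therefore check (13) and Assumptions 1 and 2 at $\epsilon=0$, computing the rows with respect to $G$ and assigning the sign $-1$ to zero edge entries.

Now suppose that some component is neither a tree nor complete. If it has no triangle, a shortest cycle is induced and has length at least four. Otherwise, take a maximal clique with at least three vertices. By connectedness and maximality, some outside vertex is adjacent to one vertex of the clique and not to another. Together with a third vertex of the clique, these vertices induce a diamond or a paw. There are thus three cases.

**Case 1: an induced diamond.** Let $i,j$ be its non-adjacent vertices. They are joined by two induced paths of length two. Give each of two populations one of these paths, as a chain with correlations $(\eta,1-2\eta)$, where $\eta>0$ is small.

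By (5), the row at $(i,j)$ has $\ell_1$ norm $1-2\eta^2$. So Assumption 1 holds by Lemma 3.3. Each path edge is used by one population only, and hence
$$|E_{ij}|=(1-\eta)(\lambda+\rho)(1,1).$$
As $\eta\to0$, the left side of (13) tends to $\sqrt2\rho$. This works for any penalty parameters with $\rho>0$, so statements 3 and 4 both fail.

**Case 2: an induced paw.** Let the triangle be $\{i,x,l\}$, with $j$ attached to $l$. Population 1 is the chain $i-l-j$ with positive correlations $(a_1,b_1)$. Every other population is the chain $i-x-l-j$ with positive correlations $(\xi,a_2,b_2)$, regarded as a model on the paw.

The vertex $l$ separates both non-edges of the paw. By (5) and Lemma 3.3, Assumption 2 holds if $a_m+b_m<1$ for $m=1,2$. Assumption 1 holds if $a_m+b_m+a_mb_m<1$ for $m=1,2$.

Let $y$ be the unit vector proportional to $(g(b_1),g(b_2),\dots,g(b_2))$. Only population 1 uses the edge $(i,l)$, so
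$$|E^1_{ij}|=\lambda(a_1+b_1)+\rho(b_1+a_1y_1),\qquad |E^k_{ij}|=\lambda(\xi a_2+b_2)+\rho\,\xi a_2y_k\quad(k\ge2).$$

For statement 3, take $K=2$, $b_1=1/2$ and $b_2=1/8$. Let $a_1\uparrow1/2$, $a_2\uparrow7/8$ and $\xi\uparrow1$. Then $\rho^{-2}\|(|E_{ij}|-\lambda)_+\|_2^2$ tends to
$$\tfrac14(1+y_1)^2+\tfrac{49}{64}(1-y_1^2)\ \ge\ 1+\tfrac12y_1(1-y_1)>1.$$

For statement 4, take $(a_1,b_1)=(0.1,0.8)$, $(a_2,b_2)=(0.8,0.1)$ and $\xi=0.9$. Assumption 1 holds. As $K\to\infty$ we have $y_1\to0$, so at $\lambda'=0$ the quantity $\|E_{ij}\|_2^2/\rho'^2$ tends to $0.8^2+0.72^2>1$. Fix a large $K$, and then take $\lambda'/\rho'$ small and positive.

**Case 3: an induced cycle $H$ of length at least four.** Let $i,l,j$ be consecutive vertices. Deleting $l$ leaves an induced path $P$ from $i$ to $j$ with $m\ge2$ edges.

For statement 4, let population 1 be the chain $i-l-j$ with correlations $(\eta,1-2\eta)$. Let population 2 be the chain on $P$ with all correlations equal to $1/4$. Iterating (5), its row at a pair at distance $h\ge2$ in $P$ has $h$ edge coefficients $4^{1-h}$ and $h-1$ diagonal coefficients $-4^{-h}$. The norm is at most $9/16$, so Assumption 1 holds. Moreover,
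$$|E_{ij}|=(\lambda'+\rho')\,(1-\eta,\ m4^{1-m}).$$
This gives (13), with the parameters $\lambda',\rho'$, when $\eta$ and $\lambda'/\rho'$ are small.

In statement 3 the ratio $\lambda/\rho$ is prescribed, so we bring both populations close to the boundary of Assumption 2 at the same pair. On symmetric matrices supported on $H$, the map $\Omega\mapsto(\Omega^{-1})_{\bar S(H)}$ has an invertible derivative. Hence, for $(a,\zeta)$ near $(1/2,0)$, there is a locally unique analytic family of correlation matrices $\Sigma(a,\zeta)$ such that

- the inverse $\Omega(a,\zeta)$ is supported on $H$;
- the correlations on $(i,l)$ and $(l,j)$ equal $a$;
- the correlations on the edges of $P$ equal $\zeta$.

At $\zeta=0$ this is the chain $i-l-j$ with correlations $(a,a)$, extended by independent variables. Uniqueness and reflection symmetry give $\Omega_{il}=\Omega_{lj}<0$.

For an edge $f$ of $P$ we have $\Omega_f(a,0)=0$. The block structure in Lemma 3.3 shows that $-\partial_\zeta\Omega_f(a,0)$ equals $1$ if $m\ge3$, and $1/(1+a^2)$ if $m=2$. Thus $-\Omega_f$ is $\zeta$ times a positive analytic function.

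Put $\Psi=\Sigma_{ij}(a,\zeta)$. Conditioning on variable $l$ and inverting the tridiagonal matrix $\Omega_{PP}$ gives
$$\Psi-a^2=\frac{\prod_{f\in P}(-\Omega_f)}{\det\Omega_{PP}}=\zeta^m\,q(a,\zeta),$$
with $q$ positive and analytic.

Fix a small $\zeta>0$. Near $a=1/2$ we then have $\partial_\zeta\Psi>0$. Also, $\partial_a\Psi+\partial_\zeta\Psi$ equals $2a+O(\zeta)$ and has derivative $2+O(\zeta)$ in $a$. It therefore increases through the value $1$ at some $a_*=1/2+O(\zeta)$. Put $c=\partial_\zeta\Psi(a_*,\zeta)>0$.

Let population 1 be $\Sigma(1/2-\eta,0)$ and population 2 be $\Sigma(a_*-\eta,\zeta)$. By (4), the row at $(i,j)$ maps the indicator of the two edges at $l$ to $\partial_a\Psi$, and the indicator of the edges of $P$ to $\partial_\zeta\Psi$. So Assumption 2 holds at $(i,j)$ for small $\eta>0$. At all other non-edges of $G$, it follows from Lemma 3.3(b), applied to the chain $i-l-j$, and continuity.

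The unit vector $y=|\Omega_{il}|/\|\Omega_{il}\|_2=|\Omega_{lj}|/\|\Omega_{lj}\|_2$ has two positive coordinates. At $\eta=0$,
$$|E_{ij}|-\lambda=\rho\,\big(y_1,\ y_2+c(1-y_2)\big),$$
which has norm greater than $\rho$. Thus (13) holds for small $\eta>0$, and statement 3 fails. ∎

## 4 Recovery without a common graph or without standardization

Bhowal et al. (2025) point out that unequal sparsity patterns make dual feasibility harder to verify. The next theorem identifies exactly when they cause no difficulty.

**Theorem 4.1.** *Consider populations whose graphs have union $G$.*

1. *If $G$ is a forest, then $\phi_{\lambda,\rho}$ recovers every family satisfying Assumption 2, for all $K$ and all $\lambda,\rho>0$.*
2. *If $G$ has a cycle, then two populations satisfying Assumption 1 can be chosen so that recovery fails whenever $\lambda/\rho$ is sufficiently small.*

*Proof.* On a forest, Theorem 2.1 excludes the edges outside $G$. If $e\in G\setminus G_k$, then $\Sigma_e^k=0$, so $|\hat\Sigma_e^k|\le t_n\lambda$ with probability tending to one. Part 3 of that theorem gives $\hat\Omega_e^k=0$. The true edges have the correct signs by consistency.

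If $G$ has a cycle, delete one edge $e$ from that cycle. Let population 1 be the chain with correlations $1/4$ on the remaining $m$ edges of the cycle, with all other variables independent. It satisfies Assumption 1 with respect to its own graph, as computed in Case 3. Let population 2 have graph $G$, and be close enough to the identity to satisfy Assumption 1.

All the $Z_f^1$ on the chain have the same sign, so
$$|E_e^1|\ge\rho\,4^{1-m}\sum_{f\in G_1}\frac{|\Omega_f^1|}{\|\Omega_f\|_2}=c\rho,\qquad c>0.$$
Since $\Omega_e^1=0\ne\Omega_e^2$, every subgradient at $\Omega_e$ has first coordinate in $[-\lambda,\lambda]$. Lemma 3.2 applies when $\lambda<c\rho$. ∎

**Theorem 4.2.** *Allow arbitrary variances, and use the unscaled sample second-moment matrices in (1). Fix $\lambda\ge0$ and $\rho>0$. Then $\phi_{\lambda,\rho}$ recovers every family with common graph $G$ satisfying Assumption 1 if and only if every component of $G$ is complete.*

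*Proof.* Sufficiency follows as in Theorem 3.1. A component that is not complete contains an induced path $i-l-j$. On these vertices consider
$$\Omega=\begin{pmatrix}u/a&-u&0\\-u&1+au+bv&-v\\0&-v&v/b\end{pmatrix}.$$
Its inverse has $\Sigma_{ll}=1$, $\Sigma_{il}=a$ and $\Sigma_{lj}=b$.

For population 1 take $(a,b,u,v)=(\eta,1-2\eta,1/2,\eta)$, with $\eta>0$ small. For population 2 exchange $i$ and $j$. Both matrices are strictly diagonally dominant, and the rows at $(i,j)$ have norm $1-2\eta^2$. Assumption 1 follows from Lemma 3.3.

As $\eta\to0$, both $|Z^1_{il}|$ and $|Z^2_{lj}|$ tend to $\lambda+\rho$. By (5), $|E_{ij}|\to(\lambda+\rho)(1,1)$, so (13) holds for small $\eta$. Fill in the remaining edges of $G$ as in Section 3, without rescaling. ∎

**Remark 3.** Standardization makes the precision entry of a tree edge the same function $-g$ of its correlation in every population. This is the source of the ordering in Lemma 2.2. Without it, pooling can fail on a path with three vertices.

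## 5 Examples

The following are direct calculations, not simulations.

### 5.1 Chain and star graphs

The chain and star designs simulated by Bhowal et al. (2025) have edge correlations below $0.41$ in absolute value. They satisfy (6) with $\alpha=0.18$. After standardization, Theorems 2.1 and 2.4 cover any number of such populations on a common graph.

### 5.2 Pooling can repair a failure

On a three-vertex chain, take correlations $(0.9,0.3)$ in one population and $(0.3,0.9)$ in the other. Since $0.9+0.3>1$, Lemma 3.2 shows that both separate graphical lasso fits fail.

For $\phi_{0,1}$, however, $|E_{13}|\approx(0.362,0.362)$, which has norm about $0.51$. The witness of Theorem 2.1 satisfies $|\hat\Sigma_{13}-V_{13}|=t_n(|E_{13}|+o_P(1))$. It is therefore feasible with probability tending to one, and the joint fit recovers both populations.

### 5.3 A failure that the between-group condition misses

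On a four-cycle, give each of two populations one of the two paths between a pair of opposite vertices, with correlations $(0.4,-0.4)$. Fill in the other edges as in Section 3. In the limit $\epsilon\to0$, the largest row norm is $0.96$, and the row sums $A_e^k\mathbf 1$ are $0.16$ or $0$.

The between-group condition of Bhowal et al. (2025) reads
$$\max_e\Big\{\sum_k(A_e^k\mathbf 1)^2\Big\}^{1/2}<\frac{\rho/\{(\lambda+\rho)(1-\psi)\}-\alpha\sqrt K/4}{1+\alpha/4},$$
where we include the diagonal in the active set, as Ravikumar et al. (2011) do. Take $\rho=9\lambda$, $\psi=0.1$ and $\alpha=0.03$, which also meet their restriction on $\rho/\lambda$. The left side is about $0.23$ and the right side about $0.98$.

Nevertheless $|E_{ij}|=(8\lambda,8\lambda)$, and $7\sqrt2>9$ gives (13). The condition in this form is therefore not sufficient for recovery, because its signed row sums can cancel. None of our proofs uses it.

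## 6 Conclusion

For standardized populations with a common graph, separate irrepresentability guarantees joint recovery precisely when every component is a tree or a complete graph. On forests the guarantee holds in finite samples for every symmetric norm, and pooling divides the $\log p$ term of the sample size by $K$. On every other graph, any positive group penalty can introduce a false edge that neither of two separate fits would select.

The classification is a worst case over edge weights, so particular families on other graphs may still be recovered. We do not claim that (11) is optimal in $\alpha$, or when $K$ is much larger than $\log p$.

## References

Bach, F. R. (2008). Consistency of the group lasso and multiple kernel learning. *J. Mach. Learn. Res.* 9, 1179–1225.

Bhowal, S. R., Paul, D., Basak, G. K. and Das, S. (2025). Statistical inference using debiased group graphical lasso for multiple sparse precision matrices. arXiv:2510.04683.

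Carlson, D. and Markham, T. L. (1979). Schur complements of diagonally dominant matrices. *Czechoslovak Math. J.* 29, 246–251.

Danaher, P., Wang, P. and Witten, D. M. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76, 373–397.

Fattahi, S. and Sojoudi, S. (2019). Graphical lasso and thresholding: equivalence and closed-form solutions. *J. Mach. Learn. Res.* 20(10), 1–44.

Honorio, J., Jaakkola, T. and Samaras, D. (2012). On the statistical efficiency of $\ell_{1,p}$ multi-task learning of Gaussian graphical models. arXiv:1207.4255.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.* 78, 880–884.

Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* 39, 1–47.

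Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.* 5, 935–980.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2183–2202.

Wang, W., Liang, Y. and Xing, E. P. (2013). Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993.

Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. *Biometrika* 94, 19–35.
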